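\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assum}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}

\begin{center}
{\large\bf A Fixed Point Algorithm for Nonnegative Matrix Factorization Can Converge to Strict Saddle Points\\ on an Open Set of Data and Initial Points}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
Iiduka and Nishino proposed an alternating Krasnosel'ski\u\i-Mann algorithm for nonnegative matrix factorization (NMF) and gave conditions under which its accumulation points are stationary. This paper shows that, for this algorithm, generic data and random initialization do not improve stationarity to second-order stationarity. Let the inner dimension be $R\ge18$, and let the data matrix have at least $3R-10$ rows and columns. For every $\delta\in(0,1)$, we construct a nonempty open set of positive data matrices and positive initial points from which the algorithm converges to a strict saddle point. One set works for all relaxation parameters and step sizes in their usual ranges, with a margin determined by $\delta$. Both limiting factors have rank lower than $R$, and increasing one entry of each would reduce the objective value to at most a fraction $\delta$ of its limit. The result includes proximal alternating linearized minimization and extends to the projected gradient method with a small constant step size.

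\section{Introduction}\label{sec:1}
Given $V\in\R_+^{M\times N}$ and a positive integer $R<\min\{M,N\}$, nonnegative matrix factorization (NMF) \cite{ls} is the problem
\begin{align}\label{nmf}
\text{minimize } f(W,H):=\frac12\|V-WH\|_\F^2
\text{ over } C:=\R_+^{M\times R}\times\R_+^{R\times N}.
\end{align}
Its stationary points form the solution set of a nonmonotone variational inequality,
\[
\mathrm{VI}(C,\nabla f):=\{X^\star\in C\colon \langle X-X^\star,\nabla f(X^\star)\rangle\ge0\ \ (X\in C)\}.
\]

Iiduka and Nishino \cite{in} proposed the Krasnosel'ski\u\i-Mann type algorithm
\begin{align}\label{alg}
\begin{split}
H_{n+1}&:=\alpha_nH_n+(1-\alpha_n)\left[H_n-\mu_n\nabla_Hf(W_n,H_n)\right]_+,\\
W_{n+1}&:=\beta_nW_n+(1-\beta_n)\left[W_n-\lambda_n\nabla_Wf(W_n,H_{n+1})\right]_+,
\end{split}
\end{align}
where $[\cdot]_+$ is the entrywise positive part. Under a common fixed point assumption and conditions on the parameters, they proved that its accumulation points belong to $\mathrm{VI}(C,\nabla f)$ \cite[Theorem 3.1]{in}. They also reported that it was robust in an experiment in which alternating least squares ended at poor points of rank lower than $R$. The case $\alpha_n=\beta_n=0$ is proximal alternating linearized minimization (PALM), whose bounded sequences converge to stationary points under standard step size conditions \cite{bst}.

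How much more can be guaranteed? The natural next statement is that, for almost every $V$ and almost every initial point, the limit is not a strict saddle point. There are good reasons to expect this. Without constraints, many first-order methods avoid strict saddle points from almost every initial point \cite{lee}. With a linear inequality constraint, projected gradient descent can fail to do so, as a two-variable example of Nouiehed, Lee, and Razaviyayn shows \cite{nlr}. However, Davis and Drusvyatskiy \cite{dd} recovered saddle avoidance for generic linear perturbations of weakly convex semialgebraic problems, and their algorithms use the same relaxation as \eqref{alg}.

The contribution of this paper is a proof that this statement is false for NMF whenever $R\ge18$ and $M,N\ge3R-10$ (Theorem \ref{thm:main}). The failure occurs on a set that is open jointly in $V$ and the initial point, so small perturbations of both do not remove it. Once a margin $\delta$ for the parameters is fixed (Assumption \ref{assum:1}), it occurs for every parameter sequence, including adaptive and random ones. The limits have rank-deficient factors, and their objective values are at least $1/\delta$ times the optimal value. The open set is small, and we make no claim about typical instances.

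The construction starts from a stable factorization in which five rows of $H$ are supported on four columns and five columns of $W$ are supported on four rows. The resulting linear dependences survive small changes of $V$. We then append one row and one column, whose common entry carries almost all of the error. Two entries of the factors could remove this error by increasing together, and the dependences force their partial derivatives to vanish in the limit. Two slowly decaying modes, which reinforce each other, keep these derivatives positive at every iteration, so the two entries never increase.

Section \ref{sec:2} gives the preliminaries and constructs the stable factorization. Section \ref{sec:3} states and proves the main theorem. Section \ref{sec:4} applies it to the parameters tested in \cite{in} and to the projected gradient method. Section \ref{sec:5} concludes the paper.

\section{Mathematical preliminaries}\label{sec:2}
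\subsection{Notation and definitions}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $\bullet$ for the Frobenius inner product. A matrix is {\em positive} if all its entries are. The vector $e_a$ is a standard basis vector, and $\mathbf 1_S$ is the indicator vector of a set $S$. For $X=(W,H)$, let $w_a$ be column $a$ of $W$ and $h_a$ be row $a$ of $H$. A {\em position} is the location of an entry of $W$ or $H$.

For $D=(U,Y)$, put $L_XD:=UH+WY$. Then
\begin{align}\label{deriv}
\begin{split}
\nabla f(X)&=L_X^*(WH-V)=\left((WH-V)H^\top,\,W^\top(WH-V)\right),\\
\nabla^2f(X)[D,D]&=\|L_XD\|_\F^2+2(WH-V)\bullet(UY).
\end{split}
\end{align}
The space of {\em scaling directions} is
\[
\Sigma(X):=\{(W\Lambda,-\Lambda H)\colon\Lambda\text{ is diagonal}\}.
\]
It is contained in $\ker L_X$, so it is orthogonal to $\nabla f(X)$. Its elements vanish wherever $X$ does.

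Following \cite{nlr}, we call $X\in\mathrm{VI}(C,\nabla f)$ a {\em strict saddle point} if some $D$ with $X+D\in C$ satisfies $\langle\nabla f(X),D\rangle=0$ and $\nabla^2f(X)[D,D]<0$. Such a point is not a local minimizer.

We use Stiemke's lemma \cite{st}: a subspace of $\R^d$ that meets $\R_+^d$ only at $0$ is orthogonal to some positive vector.

\subsection{A rigid factorization with rank-deficient factors}
Let $R\ge18$. Label the $R$ components by the disjoint union $K\cup K'\cup\{k\}\cup G$, where
\[
K=\{a_1,\dots,a_4\},\qquad K'=\{a'_1,\dots,a'_4\},\qquad G\supset\{1,2,3\}^2,
\]
and $G$ has $R-9$ elements. Partition $G$ into $G_0,G_1,G_2$ by placing $(s,t)$ in $G_m$ when $s+t\equiv m\pmod3$ and placing any other labels in $G_0$. Let $\theta$ be the involution that exchanges $a_i$ with $a_i'$, exchanges $(s,t)$ with $(t,s)$, and fixes the other labels. It preserves each $G_m$.

For $\eta,\ep\in[0,1]$ and $\xi\in(0,1]$, define a matrix $H$ with $3R-11$ columns as follows. On the four {\em inner} columns $1,2,3,4$, its nonzero rows are
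\begin{align*}
h_{a_1}&=(1+\ep,1,0,0),& h_{a_2}&=(0,1,1,0),& h_{a_3}&=(0,0,1,1),\\
h_{a_4}&=(1,0,0,1),& h_k&=\xi(1,0,1,0),\\
h_{(s,1)}&=(1,0,0,0),& h_{(s,2)}&=(0,1,0,1),& h_{(s,3)}&=(0,0,1,0)
\end{align*}
for $s=1,2,3$. For each $b\in K'\cup G$ and $m\in\{0,1,2\}$, there is an {\em outer} column $(b,m)$ equal to
\[
e_b+\eta\mathbf 1_{G\setminus G_m}.
\]
Let $H^{\rm out}$ be the submatrix formed by the rows $K'\cup G$ and the outer columns. The five rows $K\cup\{k\}$ vanish on the outer columns.

Define $W$ by $w_a:=h_{\theta a}$. It has four inner rows, and we label its outer rows so that row $(a,m)$ is $e_a+\eta\mathbf 1_{G\setminus G_m}$, where $a\in K\cup G$. Write $X^\ep=(W^\ep,H^\ep)$ for this pair. Let $\cF$ be the set of positions at which it is positive when $\eta>0$, and let $\cZ$ be the set of the other positions.

Part (ii) below is a version, for rank-deficient factors, of the infinitesimal rigidity studied by Krone and Kubjas \cite{kk}.

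\begin{prop}\label{prop:rigid}
There is $\eta\in(0,1]$, depending only on $R$, such that the following hold for all $\xi\in(0,1]$.
\begin{enumerate}
\item[{\em (i)}] $W^\ep H^\ep$ is positive for all $\ep\in[0,1]$, and $H^{\rm out}$ has full row rank.
\item[{\em (ii)}] If $L_{X^0}D=0$ and $D\ge0$ on $\cZ$, then $D\in\Sigma(X^0)$.
\end{enumerate}
\end{prop}

{\em Proof:}
(i) Each inner entry of the product is covered by a component $(s,t)$. An inner row or column is positive at a label in each $G_m$, while an outer row or column is positive on two whole classes $G_m$. Hence the other entries are covered as well. The matrix $H^{\rm out}$ has full row rank at $\eta=0$ and therefore for small $\eta$.

(ii) Multiplying column $k$ of $U$ and row $k$ of $Y$ by $\xi$ reduces the claim to $\xi=1$. We first prove it at $\eta=0$, still assuming $D=(U,Y)\ge0$ only on $\cZ$.

The outer entries of $UH+WY=0$ read $U_{(a,m),b}+Y_{a,(b,m')}=0$. Thus $U_{(a,m),b}$ is independent of $m$ for $b\in G$. If $b\ne a$, choosing $m$ with $b\in G_m$ shows that it is nonnegative. The same argument applies to $Y$. Hence $D\ge0$ wherever $(W,H)$ vanishes. Consequently, if $(WH)_{ij}=0$, all the terms $U_{ib}H_{bj}$ and $W_{ib}Y_{bj}$ are nonnegative, and so all of them are zero.

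The outer row $i=(a,m)$ of $WH$ is $h_a$. For $b\ne a$, the support of $h_b$ is not contained in that of $h_a$. Indeed, for $b\in K'\cup G$ we can use the column $(b,0)$. For $b\in K\cup\{k\}$, the support is one of $\{1,2\},\{2,3\},\{3,4\},\{1,4\},\{1,3\}$, and no other row is positive on that pair. Hence row $i$ of $U$ is a multiple $u_ie_a$. Row $i$ of the equation now says that row $a$ of $Y$ is $-u_ih_a$. In particular, $u_i$ depends only on $a$. Symmetrically, for $b\in K'\cup G$, the outer columns $(b,m)$ of $Y$ equal $y_be_b$ for some $y_b$, and column $b$ of $U$ is $-y_bw_b$. For $a\in G$ this gives $u_{(a,m)}=-y_a$.

After subtracting a scaling direction, we may therefore assume that $U$ is supported on the inner rows and the labels $K\cup\{k\}$, and that $Y$ is supported on the inner columns and the labels $K'\cup\{k\}$. For inner $i,j$, the equation is
\[
\sum_{a\in K}U_{ia}H_{aj}+\sum_{b\in K'}W_{ib}Y_{bj}+U_{ik}H_{kj}+W_{ik}Y_{kj}=0.
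\]
If $j$ is even, every term is nonnegative and hence zero. Each $h_a$ with $a\in K$ is positive at an even $j$, so $U_{ia}=0$ for all $i$. Taking $i$ odd gives $Y_{kj}=0$ for even $j$. Symmetrically, $Y_{bj}=0$ for $b\in K'$, and $U_{ik}=0$ for even $i$. What remains is $U_{ik}+Y_{kj}=0$ for odd $i,j$, which describes a scaling direction.

Finally, suppose that (ii) fails along a sequence $\eta\downarrow0$. After subtracting scaling directions and normalizing, we obtain counterexamples $D$ of unit norm that are orthogonal to the corresponding spaces $\Sigma$. Any accumulation point of them contradicts the case $\eta=0$. $\Box$

\medskip
Fix this $\eta$, and let $M,N\ge3R-10$. Replacing an outer column of $H^\ep$ by $d$ copies of itself, each divided by $\sqrt d$, preserves $H^\ep(H^\ep)^\top$ and Proposition \ref{prop:rigid}. For part (ii), note that keeping any one copy gives the original equations up to a positive factor, and that the diagonal matrix $\Lambda$ is determined by $U=W\Lambda$. The same applies to the outer rows of $W^\ep$. We thus assume from now on that $W^\ep$ has $M-1$ rows and $H^\ep$ has $N-1$ columns. We still have $w_{\theta a}\cdot w_{\theta b}=h_a\cdot h_b$.

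Next we choose data for which $X^\ep$ is a nondegenerate stationary point. The use of rigidity to obtain positive multipliers, followed by a small prestress, comes from the theory of tensegrity frameworks \cite{rw,cw}.

\begin{prop}\label{prop:core}
For each $\xi\in(0,1]$, there are $\ep_0>0$ and a continuous family of positive matrices $V^\ep$ $(0\le\ep\le\ep_0)$ with $\|W^\ep H^\ep-V^\ep\|_\F\le\xi$ such that, for the data $V^\ep$,
\begin{enumerate}
\item[{\em (i)}] $\nabla f(X^\ep)$ is zero on $\cF$ and positive on $\cZ$;
\item[{\em (ii)}] the $\cF\times\cF$ block $Q$ of $\nabla^2f(X^\ep)$ is positive semidefinite, with kernel $\Sigma(X^\ep)$.
\end{enumerate}
\end{prop}

{\em Proof:}
By Proposition \ref{prop:rigid}(ii), Stiemke's lemma applies to $\{D|_\cZ\colon L_{X^0}D=0\}$. The resulting positive vector, extended by zero on $\cF$, is orthogonal to $\ker L_{X^0}$. It therefore equals $L_{X^0}^*\Omega$ for some matrix $\Omega$.

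The kernel of $L_{X^\ep}$ on $\R^\cF$ contains the $R$-dimensional space $\Sigma(X^\ep)$. Equality holds at $\ep=0$ and hence for small $\ep$. Thus $L_{X^\ep}(\R^\cF)$ varies continuously with $\ep$. Let $\Omega^\ep$ be the projection of $\Omega$ onto its orthogonal complement, so that $\Omega^0=\Omega$, and put
\[
V^\ep:=W^\ep H^\ep-t_0\Omega^\ep.
\]
For small $t_0>0$ and $\ep_0>0$, this matrix is positive and satisfies the norm bound and (i).

The gradient remains zero on $\cF$ along each curve $t\mapsto(W^\ep e^{t\Lambda},e^{-t\Lambda}H^\ep)$. Differentiating shows that $Q$ annihilates $\Sigma(X^\ep)$. On the unit sphere of the orthogonal complement of $\Sigma(X^\ep)$ in $\R^\cF$, the first term of the Hessian in \eqref{deriv} is bounded away from zero, and the second is $O(t_0)$. Decreasing $t_0$ gives (ii). $\Box$

\section{Convergence to strict saddle points}\label{sec:3}
We consider Algorithm \eqref{alg} under the following condition, in which $\delta\in(0,1)$ is given.

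\begin{assum}\label{assum:1}
For all $n\ge0$, we have $\alpha_n,\beta_n\in[0,1-\delta]$ and
\begin{align*}
\frac{\delta}{\|W_n\|_2^2}&\le\mu_n\le\max\left\{\frac{2}{\|W_n^\top W_n\|_\F},\frac{2-\delta}{\|W_n\|_2^2}\right\},\\
\frac{\delta}{\|H_{n+1}\|_2^2}&\le\lambda_n\le\max\left\{\frac{2}{\|H_{n+1}^\top H_{n+1}\|_\F},\frac{2-\delta}{\|H_{n+1}\|_2^2}\right\}.
\end{align*}
\end{assum}

The largest step sizes allowed in \cite{in} are included. For small $\delta$, so is PALM with steps equal to a fixed fraction of the reciprocal Lipschitz constants, computed in either the spectral or the Frobenius norm. The parameters may depend on the iterates in any way.

\begin{thm}\label{thm:main}
Let $R\ge18$, $M,N\ge3R-10$, and $\delta\in(0,1)$. There is a nonempty open set $\mathcal O$ of triples $(V,W_0,H_0)$ of positive matrices, with $\|V\|_\F\le16R^2$, such that the following hold for every triple in $\mathcal O$ and all parameters satisfying Assumption \ref{assum:1}.
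\begin{enumerate}
\item[{\em (i)}] All $W_n$ and $H_n$ have spectral norm at least $1$ and Frobenius norm at most $4R$. The sequence $(W_n,H_n)$ converges at a geometric rate to a point $X^\star=(W^\star,H^\star)\in\mathrm{VI}(C,\nabla f)$.
\item[{\em (ii)}] Both $W^\star$ and $H^\star$ have rank lower than $R$.
\item[{\em (iii)}] There are $A>0$ and a direction $D$, with one entry equal to $1$ in each factor and all other entries zero, such that
\[
f(X^\star+tD)=f(X^\star)-At^2+\frac{t^4}{2}\quad(t\ge0),\qquad
f(X^\star+\sqrt A\,D)\le\delta f(X^\star).
\]
In particular, $X^\star$ is a strict saddle point.
\end{enumerate}
\end{thm}

Convergence is proved directly. We neither use nor verify the common fixed point assumption \cite[Assumption 3.1]{in}, which is a condition on the trajectory. If $\alpha_n,\beta_n>0$, every iterate is positive, so the failure is not caused by entries being set exactly to zero.

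The closest earlier result is \cite[Theorem 3.2]{nlr}. For each constant step size in $(0,2/3)$, it gives a set of initial points of positive measure from which projected gradient descent converges to a strict saddle point of $-xye^{-x^2-y^2}+y^2/2$ on the half-plane $x+y\le0$. The idea of a constraint that stays active while its multiplier tends to zero is already present there. That example is a single function, however, and \cite{dd} shows that for semialgebraic problems such degeneracy disappears under almost every linear perturbation. Theorem \ref{thm:main} shows that it occurs in NMF and persists under all small perturbations of the data. This is consistent with \cite{dd} because a change of $V$ adds a bilinear term to $f$, not a linear one. Second-order stationarity in NMF is also the subject of \cite{psvw}, which concerns a different, multiplicative algorithm. Spurious local minimizers in nonnegative low-rank recovery \cite{zh} are a separate obstruction, since they satisfy the second-order condition.

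\subsection{Proof of Theorem \ref{thm:main}}
Decreasing $\delta$ strengthens the theorem, so we assume that
\begin{align}\label{delta}
(2-\delta)\sqrt{1+(4R)^{-4}}\ge2.
\end{align}
We will choose five small positive numbers in the order $\tau,\xi,\ep,\nu,\omega$. The proof consists of four lemmas and a computation at the limit.

The first lemma identifies the slow direction. Put
\[
\Delta:=\{(1,1),(2,2),(3,3)\},\qquad S:=K\cup\Delta,\qquad B:=(h_a\cdot h_b)_{a,b\in S},
\]
where the $h_a$ are the rows of $H^\ep$. The matrix $B$ does not depend on $\xi$. Let $\gamma$ be its smallest eigenvalue and $\zeta$ be a corresponding unit eigenvector. Let $\Pi$ be the coordinate projection of $\R^S$ onto $\R^\Delta$, and put $\sigma:=|\Pi\zeta|$. Define $z\in\R^S$ to be zero on $\Delta$ and equal to
\[
\frac2\ep(1,-1,1,-1)+(0,0,1,-1)
\]
on $K$. Direct substitution gives
\begin{align}\label{dep}
h_k=\xi\sum_{a\in K}z_ah_a.
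\end{align}

\begin{lem}\label{lem:slow}
There are $c_0,C_0>0$, depending only on $M,N,R$, such that for small $\ep>0$ we have $\gamma>0$ and $0<\sigma^2\le C_0\gamma$, and all the other eigenvalues of $B$ are at least $c_0$. With a suitable sign of $\zeta$,
\[
\gamma\to0,\qquad \frac{z\cdot\zeta}{|z|}\to1,\qquad\frac\gamma\sigma\to0\qquad(\ep\to0).
\]
\end{lem}

{\em Proof:}
The rows $K$ and the inner columns form a matrix of determinant $\ep$, and $H^{\rm out}$ has full row rank. Hence $B$ is positive definite for $\ep>0$. At $\ep=0$, its kernel is spanned by $(1,-1,1,-1)$, extended by zero on $\Delta$. This gives the statements about the eigenvalues and the first two limits.

Let $\varphi:=\sum_{a\in S}\zeta_ah_a$, so that $|\varphi|^2=\gamma$ and $h_a\cdot\varphi=\gamma\zeta_a$ for $a\in S$. The norm of the outer part of $\varphi$ lies between two positive constant multiples of $\sigma$. Thus $\sigma^2\le C_0\gamma$. The vectors $\sum_az_ah_a$ and $h_{(1,1)}+h_{(3,3)}$ agree on the inner columns, and the first vanishes on the outer columns. Taking inner products with $\varphi$ gives
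\[
\gamma\,z\cdot\zeta=\gamma\left(\zeta_{(1,1)}+\zeta_{(3,3)}\right)+O(\sigma)=O(\sigma).
\]
Since $z\cdot\zeta\to\infty$, we obtain $\sigma>0$ and $\gamma/\sigma\to0$. $\Box$

\medskip
We now append a row $0$ and a column $0$. Let $\bar V:=\mathrm{diag}(\tau,V^\ep)\in\R^{M\times N}$, and let $\bar X$ be $X^\ep$ with a zero row added to $W^\ep$ and a zero column added to $H^\ep$. Call a position {\em free} if it belongs to $\cF$ or is that of $W_{0a}$ or $H_{\theta a,0}$ with $a\in S$. For any $(V,X)$, let $y$ be the vector of the entries of $X$ that are not free. Divide the free part of the gradient into
\[
g:=\nabla f(X)|_\cF,\qquad
p:=\left(\frac{\partial f}{\partial W_{0a}}\right)_{a\in S},\qquad
q:=\left(\frac{\partial f}{\partial H_{\theta a,0}}\right)_{a\in S}.
\]
Write $p=u\zeta+p_\perp$ and $q=v\zeta+q_\perp$ with $p_\perp,q_\perp\perp\zeta$, and put $\ell:=u+v$.

For the data $\bar V$, a new row $w$ and a new column $h$ add
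\[
\frac12|H^\top w|^2+\frac12|Wh|^2+\frac12(w\cdot h-\tau)^2
\]
to the objective value of the smaller pair $(W,H)$. Note that $S\cap\theta S=\Delta$ and that $\theta$ fixes each element of $\Delta$. Hence, at $(\bar V,\bar X)$, we have $(g,p,q)=0$, and the Hessian on the free positions is
\[
Q\oplus\begin{pmatrix}B&-\tau\Pi\\-\tau\Pi&B\end{pmatrix}.
\]
With this Hessian, a gradient step of size $\hat\mu$ in the free entries of $H$, followed by one of size $\hat\lambda$ in those of $W$, changes $(g,p,q)$ by the linear map
\begin{align}\label{model}
\begin{split}
g^+&=(I-\hat\lambda QP_W)(I-\hat\mu QP_H)g,\qquad \tilde p=p+\hat\mu\tau\Pi q,\\
p^+&=(I-\hat\lambda B)\tilde p,\qquad q^+=(I-\hat\mu B)q+\hat\lambda\tau\Pi\tilde p.
\end{split}
\end{align}
Here $P_W$ and $P_H$ are the projections onto the positions of the two factors.

We have $\|W^\ep\|_2^2=\|H^\ep\|_2^2\ge2$. Define
\[
s_0:=\frac{\delta^2}{(4R)^2},\qquad
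\cI:=\left[s_0,\frac{2-\delta/2}{\|H^\ep\|_2^2}\right]\subset[s_0,1],
\]
\[
\kappa:=\min\left\{s_0c_0,\frac\delta2\right\},\qquad
r:=\frac{s_0\tau\sigma^2}{4\gamma},\qquad \rho:=\frac{4\tau\sigma}{\kappa}.
\]
Let $\|g\|_*:=(g^\top Q^\dagger g)^{1/2}$, where $Q^\dagger$ is the pseudoinverse. This is a norm on the range of $Q$. Consider the cone of all $(g,p,q)$ with $\ell>0$ and
\begin{align}\label{cone}
u,v\ge r\ell,\qquad |p_\perp|,|q_\perp|\le\rho\ell,\qquad\|g\|_*\le\ell.
\end{align}
The next lemma shows that this cone is invariant for all step sizes in $\cI$.

\begin{lem}\label{lem:cone}
There is $\tau_0>0$, depending only on $M,N,R,\delta$, with the following property. For $\tau\in(0,\tau_0]$, $\xi\in(0,1]$, and all sufficiently small $\ep>0$, we have $r\le1/4$, and every point of the cone satisfies
\begin{align}\label{push}
z\cdot p\ge\frac{r|z|}{4}\ell,\qquad z\cdot q\ge\frac{r|z|}{4}\ell.
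\end{align}
If, in addition, $g$ is in the range of $Q$ and $\hat\mu,\hat\lambda\in\cI$, then the image under \eqref{model} satisfies all the inequalities \eqref{cone} strictly, and
\begin{align}\label{rate}
(1-\delta/2)\ell<\ell^+<(1-s_0\gamma/2)\ell.
\end{align}
\end{lem}

{\em Proof:}
Normalize $\ell=1$. In this proof, the constants in $O(\cdot)$ depend only on $M,N,R,\delta$. Lemma \ref{lem:slow} gives $r\le s_0C_0\tau/4\le1/4$ for small $\tau$. It also gives
\[
\frac\rho r=\frac{16\gamma}{\kappa s_0\sigma}\to0\qquad(\ep\to0).
\]
Thus $z\cdot p\ge|z|(r/2-\rho)\ge r|z|/4$ for small $\ep$, and the same holds for $q$.

Take $\ep$ so small that $\gamma\le\min\{\tau,\kappa/4\}$. Since $\rho=O(\tau\sigma)$, we have $\Pi q=v\Pi\zeta+O(\tau\sigma)$ and $\Pi\tilde p=u\Pi\zeta+O(\tau\sigma)$. Therefore
\begin{align}\label{pq}
\begin{split}
p^+&=(I-\hat\lambda B)(p+\hat\mu\tau v\Pi\zeta+d_1),\\
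q^+&=(I-\hat\mu B)q+\hat\lambda\tau u\Pi\zeta+d_2,
\end{split}
\end{align}
where $d_1,d_2$ lie in the range of $\Pi$ and have norm $O(\tau^2\sigma)$. In particular, $|\zeta\cdot d_i|\le\sigma|d_i|=O(\tau^2\sigma^2)$. It follows that
\begin{align}\label{uv}
\begin{split}
u^+&=(1-\hat\lambda\gamma)u+\hat\mu\tau\sigma^2v+O(\tau^2\sigma^2),\\
v^+&=(1-\hat\mu\gamma)v+\hat\lambda\tau\sigma^2u+O(\tau^2\sigma^2).
\end{split}
\end{align}
Adding these and using $\sigma^2\le C_0\gamma$ gives $\ell^+=1-\gamma(\hat\lambda u+\hat\mu v)+O(\tau\gamma)$. For small $\tau$, this implies
\[
1-2\gamma<\ell^+<1-s_0\gamma/2,
\]
which proves \eqref{rate}.

The function $u\mapsto(1-\gamma)u+s_0\tau\sigma^2(1-u)$ is increasing for small $\tau$. Since $u\ge r$ and $\gamma r=s_0\tau\sigma^2/4$, we obtain
\begin{align*}
u^+&\ge r-\gamma r+s_0\tau\sigma^2(1-r)-O(\tau^2\sigma^2)\\
&\ge r+\tfrac12s_0\tau\sigma^2-O(\tau^2\sigma^2)>r\ell^+.
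\end{align*}
The same holds for $v^+$.

For $s\in\cI$, the norm of $I-sB$ on $\zeta^\perp$ is at most $1-\kappa$, because the eigenvalues of $B$ there lie in $[c_0,\|H^\ep\|_2^2]$. Hence, for small $\tau$, \eqref{pq} gives
\begin{align}\label{perp}
|p_\perp^+|,\ |q_\perp^+|\le(1-\kappa)\rho+2\tau\sigma=(1-\kappa/2)\rho<\rho\ell^+.
\end{align}

Finally, \eqref{deriv} shows that $\|P_HQP_H\|_2\le\|W^\ep\|_2^2$. For $g$ in the range of $Q$, expanding the square therefore gives
\[
\|(I-\hat\mu QP_H)g\|_*^2\le\|g\|_*^2-\frac{s_0\delta}{2}|P_Hg|^2,
\]
and the analogous inequality holds for the step in $W$. If neither step decreases the norm, then $P_Hg=0$, the first step leaves $g$ unchanged, and $P_Wg=0$. So every nonzero $g$ is strictly contracted. The matrix $Q$ is continuous and has constant rank for $\ep\in[0,\ep_0]$. By compactness, $\|g^+\|_*\le(1-\kappa')\|g\|_*$, where $\kappa'>0$ may depend on $\xi$ but not on $\ep,\hat\mu,\hat\lambda$. Taking $\ep$ so small that $2\gamma\le\kappa'$ gives $\|g^+\|_*<\ell^+$. $\Box$

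\medskip
We next pass from the linear map to $f$. Define a {\em prescribed step} from $X$ as follows. First, the free entries of $H$ take an unprojected gradient step of size $\hat\mu\in\cI$, and the other entries of $H$ are multiplied by $\alpha\in[0,1-\delta]$. Call the result $\tilde X$. Then $W$ is updated in the same way, with the gradient at $\tilde X$ and parameters $\hat\lambda\in\cI$ and $\beta\in[0,1-\delta]$. Call the result $X^+$.

\begin{lem}\label{lem:step}
Fix $\tau,\xi,\ep$ as in Lemma \ref{lem:cone}. There are $\nu,C_1>0$ with the following property. Suppose that $(V,X)$ is within distance $\nu$ of $(\bar V,\bar X)$ and that
\begin{align}\label{trap}
\ell>0,\qquad \eqref{cone}\text{ holds},\qquad |y|\le\nu\ell.
\end{align}
Then, for every prescribed step,
\begin{enumerate}
\item[{\em (i)}] $\tilde X-X$, $X^+-X$, and the free parts of the gradients at $X$ and $\tilde X$ have norm at most $C_1\ell$;
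\item[{\em (ii)}] $X^+$ satisfies \eqref{trap}, and $\ell^+\le(1-s_0\gamma/2)\ell$;
\item[{\em (iii)}] $s_0\dfrac{\partial f}{\partial H_{k0}}(X)\ge\nu\ell$ and $s_0\dfrac{\partial f}{\partial W_{0k}}(\tilde X)\ge\nu\ell$.
\end{enumerate}
\end{lem}

{\em Proof:}
Here the constants in $O(\cdot)$ may depend on $\tau,\xi,\ep$ but not on $\nu$. Let $g_0$ be the projection of $g$ onto $\ker Q=\Sigma(X^\ep)$. For bounded $\Lambda$, the scaling direction at $X$ differs from that at $\bar X$ by $O(\nu)$, and its entries that are not free are $O(|y|)$. Since it is orthogonal to $\nabla f(X)$,
\[
|g_0|=O(\nu)(|g|+|p|+|q|)+O(|y|).
\]
By \eqref{cone}, each of $|g-g_0|$, $|p|$, and $|q|$ is $O(\ell)$. For small $\nu$, we conclude that $|g|=O(\ell)$ and $|g_0|=O(\nu\ell)$. Local Lipschitz continuity of the gradient now gives (i).

We have $\ell=O(\nu)$, so the Hessian along both half-steps is within $O(\nu)$ of its value at $(\bar V,\bar X)$. The entries that are not free move by $O(\nu\ell)$. Consequently, the new value of $(g,p,q)$ is within $O(\nu\ell)$ of the image of $(g-g_0,p,q)$ under \eqref{model}. The normalized vectors $(g-g_0,p,q)/\ell$ and the step sizes lie in a fixed compact set on which Lemma \ref{lem:cone} applies. Its strict inequalities therefore persist for small $\nu$. Moreover, $|y^+|\le(1-\delta)\nu\ell\le\nu\ell^+$. This proves (ii).

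At any point within $O(\nu)$ of $\bar X$, relation \eqref{dep} holds on the four inner columns with coefficients $z+O(\nu)$, because the rows $K$ form an invertible matrix there. Outside these columns, no entry of the rows $K\cup\{k\}$ is free, so the relation holds up to $O(|y|)$. Multiplying it by row $0$ of $WH-V$, and arguing symmetrically for $W$, gives
\begin{align}\label{weak}
\begin{split}
\frac{\partial f}{\partial W_{0k}}&=\xi z\cdot p+O(\nu|p|+|y|),\\
\frac{\partial f}{\partial H_{k0}}&=\xi z\cdot q+O(\nu|q|+|y|).
\end{split}
\end{align}
The first half-step changes $p$ by $\hat\mu\tau\Pi q+O(\nu\ell)$. Since $\Pi z=0$, it changes $z\cdot p$ by only $O(\nu\ell)$. By \eqref{push}, both derivatives in (iii) are at least $(\xi r|z|/4-O(\nu))\ell$. This proves (iii) for small $\nu$. $\Box$

\medskip
It remains to find initial points from which every step of the algorithm is a prescribed step. Let $X_\omega$ be obtained from $\bar X$ by setting $W_{0a}=H_{\theta a,0}=\omega$ for $a\in S$. From now on, the constants in $O(\cdot)$ are independent of $\omega$, of $n$, and of the parameter sequences.

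\begin{lem}\label{lem:start}
Let $\tau$ be sufficiently small in terms of $M,N,R,\delta$, and let $\xi,\ep,\nu$ be as above. For all sufficiently small $\omega>0$, there is a nonempty open set $\mathcal O$ of positive triples, within $O(\omega)$ of $(\bar V,\bar X)$, with the following property. Under Assumption \ref{assum:1}, the iterates from any triple in $\mathcal O$ remain within $O(\omega^{3/2})$ of $X_\omega$ and converge geometrically to a point $X^\star\in\mathrm{VI}(C,\nabla f)$ at which
\[
y=0,\qquad\frac{\partial f}{\partial W_{0k}}=\frac{\partial f}{\partial H_{k0}}=0.
\]
\end{lem}

{\em Proof:}
We first construct a matrix $V_\omega$ that differs from $\bar V$ only in the off-diagonal entries of row $0$ and column $0$. Let $x\in\R^{N-1}$ be row $0$ of the residual $WH-V_\omega$ at $X_\omega$, with its corner entry omitted. The gradient with respect to row $0$ of $W$ is
\begin{align}\label{row}
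H^\ep x+(3\omega^2-\tau)\omega\mathbf 1_{\theta S}.
\end{align}
Put $T:=(K'\cup G)\setminus\Delta$, so that $S$, $T$, and $\{k\}$ partition the labels. Since $H^{\rm out}$ has full row rank, there is a vector $x^1$, supported on the outer columns and independent of $\tau,\xi,\ep$, with $H^\ep x^1=\mathbf 1_T+\mathbf 1_{\theta S}$. The rows of $H^\ep$ other than $h_k$ are linearly independent. Hence some $x=\tau\omega x^1+O(\omega^{3/2})$ makes \eqref{row} exactly equal to $\omega^{3/2}\zeta$ on $S$ and to $\tau\omega$ on $T$. The corresponding part of row $0$ of $V_\omega$ is
\[
\omega\Big(\sum_{a\in S}h_a-\tau x^1\Big)+O(\omega^{3/2}).
\]
The vector $\sum_{a\in S}h_a$ is positive because $\Delta$ meets every $G_m$, and its entries have a positive lower bound independent of $\xi$ and $\ep$. Thus this row is positive when $\tau$ and then $\omega$ are small. Define column $0$ in the same way, with the labels exchanged by $\theta$.

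At $(V_\omega,X_\omega)$ we have $p=q=\omega^{3/2}\zeta$ and $y=0$. The new row and column change the gradient on $\cF\cup\cZ$ by $O(\omega^2)$, so $g=O(\omega^2)$. Hence all the inequalities in \eqref{trap} hold strictly for small $\omega$, with $\ell=2\omega^{3/2}$. Choose an open ball about $(V_\omega,X_\omega)$, of radius at most $\omega^{3/2}$, on which they hold and $\ell<3\omega^{3/2}$. Let $\mathcal O$ be the set of positive triples in this ball. It is open and nonempty.

By Lemma \ref{lem:step} and induction, any sequence of prescribed steps from $\mathcal O$ satisfies \eqref{trap} and
\begin{align}\label{geom}
\ell_n\le3\omega^{3/2}(1-s_0\gamma/2)^n.
\end{align}
Indeed, summing the bounds in Lemma \ref{lem:step}(i) keeps all the iterates and intermediate points within $O(\omega^{3/2})$ of $X_\omega$. For small $\omega$, they therefore stay in the neighborhood where that lemma applies.

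We show that the algorithm follows such a sequence. The Frobenius norms of $W^\ep$ and $H^\ep$ are less than $2\sqrt3R$, since before splitting each matrix has fewer than $3R^2$ entries, all at most $2$. Their second singular values are at least $\sqrt2$, since $h_{a_2}$ and $h_{a_4}$ are orthogonal and have norm $\sqrt2$. At all the points under consideration, each factor thus has Frobenius norm at most $4R$ and second singular value at least $1$. In particular,
\[
\|W^\top W\|_\F\ge\|W\|_2^2\sqrt{1+(4R)^{-4}},
\]
and likewise for $H$. By \eqref{delta}, the second term attains each maximum in Assumption \ref{assum:1}. For small $\omega$, the numbers
\[
\mu_n,\qquad\lambda_n,\qquad\hat\mu_n:=(1-\alpha_n)\mu_n,\qquad\hat\lambda_n:=(1-\beta_n)\lambda_n
\]
therefore belong to $\cI$.

Algorithm \eqref{alg} replaces an entry $h$ of $H_n$, with partial derivative $\partial$, by
\[
\begin{cases}h-\hat\mu_n\partial&\text{if }\mu_n\partial\le h,\\ \alpha_nh&\text{if }\mu_n\partial\ge h.\end{cases}
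\]
For small $\omega$, the case is determined as follows.
\begin{itemize}
\item A free entry is at least $\omega/2$, and its derivative is $O(\omega^{3/2})$. The first case applies.
\item The entry $H_{k0}$ is at most $\nu\ell_n$. By Lemma \ref{lem:step}(iii), the second case applies.
\item Any other entry is $O(\omega^{3/2})$. Its derivative is at least $\tau\omega/2$, by Proposition \ref{prop:core}(i) and the choice of $V_\omega$. The second case applies.
\end{itemize}
The same argument applies to $W_n$ at the intermediate point. By induction, every step of the algorithm is a prescribed step.

Lemma \ref{lem:step}(i) and \eqref{geom} give geometric convergence to a point $X^\star\in C$ at which $y=0$ and $(g,p,q)=0$. By \eqref{weak}, the derivatives with respect to $W_{0k}$ and $H_{k0}$ vanish there. The derivatives at the remaining positions are positive, and the entries there are zero. Hence $X^\star\in\mathrm{VI}(C,\nabla f)$. $\Box$

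\medskip
{\em Proof of Theorem \ref{thm:main}:}
Fix $\tau\le1$ as in Lemma \ref{lem:start}. Choose $\xi\in(0,1]$ so small that
\begin{align}\label{xi}
2\xi^2<\tau,\qquad1-\frac{(\tau-2\xi^2)^2}{\tau^2+\xi^2}<\delta.
\end{align}
Then choose $\ep,\nu,\omega$ and $\mathcal O$ as above. We have $\|V\|_\F\le12R^2+2+O(\omega)\le16R^2$, and (i) follows from Lemma \ref{lem:start} and its proof.

Since $y=0$ at $X^\star$, the five rows $K\cup\{k\}$ of $H^\star$ are supported on four columns, and the five columns $K'\cup\{k\}$ of $W^\star$ are supported on four rows. This proves (ii).

Let $D:=(e_0e_k^\top,e_ke_0^\top)$, and regard $w_k^\star$ and $h_k^\star$ as column vectors. Moving from $X^\star$ to $X^\star+tD$ adds
\[
t\,e_0(h_k^\star)^\top+t\,w_k^\star e_0^\top+t^2e_0e_0^\top
\]
to the product. These three matrices are mutually orthogonal because $W^\star_{0k}=H^\star_{k0}=0$. Lemma \ref{lem:start} also gives $\langle\nabla f(X^\star),D\rangle=0$. Hence $f(X^\star+tD)=f(X^\star)-At^2+t^4/2$, where
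\[
A=(V-W^\star H^\star)_{00}-\frac{|w_k^\star|^2+|h_k^\star|^2}{2}=\tau-2\xi^2+O(\omega).
\]
Proposition \ref{prop:core} gives $2f(X^\star)\le\tau^2+\xi^2+O(\omega)$. By \eqref{xi}, for small $\omega$ we have $A>0$ and
\[
f(X^\star+\sqrt A\,D)=f(X^\star)-\frac{A^2}{2}\le\delta f(X^\star).
\]
This proves (iii). $\Box$

\section{Applications to standard parameter choices}\label{sec:4}
\subsection{Case of random data and random initial points}
The experiments in \cite[Section 4]{in} use a constant $\alpha_n=\beta_n=\alpha$, together with either a constant step size $\mu_n=\lambda_n=c\in(0,2]$ or
\begin{align}\label{rule}
\mu_n=\frac{2}{\max\{1,\|W_n^\top W_n\|_\F\}},\qquad
\lambda_n=\frac{2}{\max\{1,\|H_{n+1}^\top H_{n+1}\|_\F\}}.
\end{align}
The following result applies to all these choices and to the largest size tested there, $(M,N,R)=(200,100,20)$.

\begin{cor}
Let $R\ge18$, $M,N\ge3R-10$, and $\alpha_n=\beta_n=\alpha\in[0,1)$. Use either a constant step size $c\in(0,2]$ or \eqref{rule}. If the entries of $(V,W_0,H_0)$ have a joint density that is positive on the open unit cube, then, with positive probability, the sequence \eqref{alg} converges to a strict saddle point whose factors have rank lower than $R$.
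\end{cor}

{\em Proof:}
In the case of \eqref{rule}, put $c:=2$. Let $s:=1/(5R)$, and apply Theorem \ref{thm:main} with $\delta:=\min\{1-\alpha,cs^2\}$. Algorithm \eqref{alg} and Assumption \ref{assum:1} are invariant under
\[
(V,W,H,\mu,\lambda)\mapsto(s^2V,sW,sH,\mu/s^2,\lambda/s^2).
\]
This scaling maps $\mathcal O$ onto an open subset of the unit cube. As long as the preceding parameters satisfy Assumption \ref{assum:1}, the scaled factors have spectral norm at least $s$ and Frobenius norm at most $4/5$. Then \eqref{rule} gives the step size $2$, and the step size $c$ satisfies Assumption \ref{assum:1} at the next half-step. Induction completes the proof. $\Box$

\subsection{Case of simultaneous updates}
The methods in \cite{dd,nlr} update all variables at once. The construction applies to this form as well.

\begin{prop}
Let $R\ge18$, $M,N\ge3R-10$, $\delta\in(0,1)$, $\alpha\in[0,1)$, and $0<\mu\le1/(33R^2)$. There is a nonempty open set of positive triples on which conclusions {\em (i)--(iii)} of Theorem \ref{thm:main} hold for
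\[
X_{n+1}:=\alpha X_n+(1-\alpha)[X_n-\mu\nabla f(X_n)]_+.
\]
\end{prop}

{\em Proof:}
Decrease $\delta$ so that \eqref{delta} holds and $\delta\le\min\{1-\alpha,\mu\}$. Then $\mu$ and $\hat\mu:=(1-\alpha)\mu$ belong to $\cI$. The map \eqref{model} is replaced by
\[
g^+=(I-\hat\mu Q)g,\quad p^+=(I-\hat\mu B)p+\hat\mu\tau\Pi q,\quad q^+=(I-\hat\mu B)q+\hat\mu\tau\Pi p.
\]
Both $p^+$ and $q^+$ now have the form of the second line of \eqref{pq}, so \eqref{uv} and \eqref{perp} hold with $\hat\lambda=\hat\mu$. By \eqref{deriv}, $\|Q\|_2\le\|W^\ep\|_2^2+\|H^\ep\|_2^2+\xi\le33R^2$. Hence $I-\hat\mu Q$ contracts the range of $Q$ in the norm $\|\cdot\|_*$, uniformly in $\ep$. This gives Lemma \ref{lem:cone}. The rest of the proof is unchanged, except that both derivatives in Lemma \ref{lem:step}(iii) are evaluated at $X$. $\Box$

\section{Conclusion and future work}\label{sec:5}
For $R\ge18$ and $M,N\ge3R-10$, we constructed open sets of data and initial points from which the alternating Krasnosel'ski\u\i-Mann algorithm converges to rank-deficient strict saddle points, for all parameters satisfying Assumption \ref{assum:1} with a given $\delta$. In these dimensions and parameter ranges, no theorem that holds for almost all data and initial points can guarantee local optimality, second-order stationarity, factors of full rank, or a bounded approximation ratio.

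Two questions remain. We do not know the smallest $R$ for which strict saddle points attract on an open set of data; the value $18$ comes from our construction. We also do not know whether there are data for which a standard random initialization leads Algorithm \eqref{alg} to a strict saddle point with probability close to one.

\end{document}
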